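\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\BBE}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\BC}{\mathbf{C}}
\newcommand{\BD}{\mathbf{D}}
\newcommand{\BE}{\mathbf{E}}
\newcommand{\BG}{\mathbf{G}}
\newcommand{\BM}{\mathbf{M}}
\newcommand{\BU}{\mathbf{U}}
\newcommand{\BW}{\mathbf{W}}
\newcommand{\BX}{\mathbf{X}}
\newcommand{\Ave}{\mathbf{A}}
\newcommand{\Har}{\mathbf{H}}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Div}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Harmonic Means without Free Probability]{Harmonic Means of
Wishart Random Matrices without Free Probability}
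\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Lodhia's theorem on the limiting spectral
measure and operator norm error of the harmonic mean $\Har$ of $n$
independent Wishart matrices. One integration by parts and one variance
bound show that the moments of $\Har$, of positive and negative order,
obey the Mar\v{c}enko-Pastur recursion up to a small relative error. A
single induction then gives the limiting measure and both edges of the
spectrum. The argument covers real as well as complex matrices and needs
no rate of convergence for the aspect ratio.
\end{abstract}

\maketitle

\section{Introduction}

Wishart matrices are the sample covariance matrices of Gaussian data.
Suppose the data come in $n$ independent batches $\BX_1,\ldots,\BX_n$,
each a $P\times N$ matrix of independent standard Gaussians, and put
\[
\BW_i:=\frac{\BX_i\BX_i^*}{N}.
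\]
Each $\BW_i$ is an estimate of the population covariance $\Id$. When
$P<N$ these estimates are almost surely invertible, so they can be
combined through either their arithmetic or their harmonic mean,
\[
\Ave:=\frac1n\sum_{i=1}^n\BW_i,\qquad
\Har:=\bigg(\frac1n\sum_{i=1}^n\BW_i^{-1}\bigg)^{-1}.
\]

Let $P/N\to\gamma\in(0,1)$. The matrix $\Ave$ is again Wishart, so its
spectrum follows the Mar\v{c}enko-Pastur Law \cite{MP67}. Lodhia
\cite[Theorem 2.1]{L19} determined the limits of the spectral measure
of $\Har$ and of $\|\Har-\Id\|$ for complex data, and found that for
small $n$ the harmonic mean has the smaller error in operator norm.

The proof in \cite{L19} rests on the strong asymptotic freeness of
Wishart matrices, which Capitaine and Donati-Martin \cite{CDM07}
established by the linearization and operator-valued resolvent method
of Haagerup and Thorbj{\o}rnsen \cite{HT05}. Tail bounds for
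$\|\BW_i\|$ and $\|\BW_i^{-1}\|$ allow $\Har$ to be approximated by
polynomials in the $\BW_i$, and the limit is identified with the
$R$-transform. Lodhia, Levin and Levina \cite[Proposition 2]{LLL22}
treated real data in the same way, with \cite{FSW21} in place of
\cite{CDM07}. One can shorten this route by quoting Yin's extension of
strong convergence to rational functions \cite{Y18} and the
$R$-transform of the inverse Mar\v{c}enko-Pastur Law \cite{BBP17}. In
every version that we know, however, it is strong asymptotic freeness
that rules out eigenvalues away from the limiting support.

The present paper replaces all of these steps by a direct computation
with the scalars $\BBE\Tr\Har^k$. Integrating by parts against the
Wishart density gives a recursion for them in which products of two
traces appear. The variance of each such trace is at most $O(k^2/P)$
times \emph{its own} second moment. Expectations of products therefore
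factor with a small \emph{relative} error, even for $|k|$ as large as
$P^{1/3}$, and no prior bound on any eigenvalue is needed to see this.
Whether the recursion is run upward or downward from $k=0$, all of its
terms are positive, so relative errors merely add up. The moments of
fixed order then identify the limiting measure, and those of order
about $\pm P^{1/3}$ locate the two edges.

From outside we take only the formula for the Wishart density and the
Brascamp-Lieb variance inequality \cite{BL76}, a general fact about
log-concave measures. No limit theorem or tail bound for random matrices
is assumed. The individual techniques are classical. Our integration by
parts is the Stein-Haff identity \cite{H79}. Pairing integration by
parts with a Poincar\'e inequality is the method of \cite{HT05,PS11},
and Schwinger-Dyson equations are combined with concentration for
moments of growing degree in \cite{MS06}. For a single Wishart matrix,
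exact moment recursions are derived in \cite{HT03}, used to bound the
largest eigenvalue in \cite{Le04}, and studied at negative orders in
\cite{CMOS19}. What we add is the observation that symmetry in the
$\BW_i$ closes both the recursion and the variance bound for $\Har$.

\subsection*{Notation}
We write $\|\BM\|$ and $\|\BM\|_F$ for the operator and Frobenius norms
of a matrix. The eigenvalues of $\Har$ are
$\lambda_1\le\cdots\le\lambda_P$, and its spectral measure is
$P^{-1}\sum_j\delta_{\lambda_j}$. The symbols $O(\cdot)$ and $o(\cdot)$
refer to $P\to\infty$, and $P$ is always taken sufficiently large.

\section{Results and Outline}

We work with the following model.

\begin{definition}[Matrix Model]
\label{def:model}
Fix an integer $n\ge2$ and $\gamma\in(0,1)$. Let $P$ run through an
infinite set of positive integers, and let $N=N(P)$ satisfy
$P/N\to\gamma$. For each $P$, let $\BX_1,\ldots,\BX_n$ be independent
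$P\times N$ matrices of independent standard complex Gaussians, and set
$\BW_i=N^{-1}\BX_i\BX_i^*$. Matrices belonging to different values of
$P$ may be coupled in any way.
\end{definition}

\begin{theorem}
\label{thm:main}
In the model of Definition~\ref{def:model}, put
\[
e_\pm:=1-\gamma+\frac{2\gamma}{n}\pm
2\sqrt{\frac{\gamma}{n}}\sqrt{1-\gamma+\frac{\gamma}{n}}.
\]
Almost surely, the spectral measure of $\Har$ has as its weak limit the
law with density
\[
\rho(x):=\frac{n}{2\pi\gamma x}\sqrt{(e_+-x)(x-e_-)}\,
\mathbf{1}_{[e_-,e_+]}(x),
\]
the extreme eigenvalues satisfy $\lambda_1\to e_-$ and
$\lambda_P\to e_+$, and
\[
\|\Har-\Id\|\to1-e_-=\gamma-\frac{2\gamma}{n}
+2\sqrt{\frac{\gamma}{n}}\sqrt{1-\gamma+\frac{\gamma}{n}}.
\]
\end{theorem}

\begin{remark}
This contains \cite[Theorem 2.1]{L19}, which is stated under the
additional hypothesis $|P/N-\gamma|\le K/P^2$.
\end{remark}

With one small change the proof also gives the real case
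\cite[Proposition 2]{LLL22}, again without that hypothesis.

\begin{theorem}
\label{thm:real}
Theorem~\ref{thm:main} remains true when the entries of the $\BX_i$ are
standard real Gaussians.
\end{theorem}

\begin{remark}
Our argument uses the explicit Wishart density. It does not address the
subgaussian extension suggested in \cite{L19}.
\end{remark}

\subsection*{Outline}
Section~\ref{sec:density} recalls two standard properties of the
Wishart density. Section~\ref{sec:moments} applies each of them once,
to obtain the moment recursion and the variance bound.
Section~\ref{sec:proof} deduces Theorem~\ref{thm:main}, and
Section~\ref{sec:real} proves Theorem~\ref{thm:real}.

\section{The Wishart Density}
\label{sec:density}

Give the Hermitian matrices the inner product $\Tr(\BM_1\BM_2)$, and
let $\Omega$ be the open convex set of $n$-tuples of positive definite
matrices. The tuple $(\BW_1,\ldots,\BW_n)$ has density $\exp(-V)$ on
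$\Omega$, where \cite{G63}
\[
V=\sum_{i=1}^n\big(N\Tr\BW_i-(N-P)\log\det\BW_i\big)+\mathrm{const}.
\]
Let $\partial_{i,\BE}$ denote the derivative with respect to $\BW_i$ in
a Hermitian direction $\BE$. Then
\begin{equation}
\label{eqn:dV}
\begin{split}
\partial_{i,\BE}V&=\Tr\big[\big(N\Id-(N-P)\BW_i^{-1}\big)\BE\big],\\
\partial_{i,\BE}^2V&=(N-P)\big\|\BW_i^{-1/2}\BE\BW_i^{-1/2}\big\|_F^2.
\end{split}
\end{equation}

Let $R$ be the largest of the norms $\|\BW_i\|$ and $\|\BW_i^{-1}\|$.
Call a smooth function on $\Omega$ \emph{tame} if it and its first
derivatives are bounded by a multiple of $R^q$ for some $q$ with
$0\le2q<N-P$. The multiple may depend on $P$. Since
$\|\BW_i^{-1}\|\det\BW_i\le\|\BW_i\|^{P-1}$, the function
$R^{2q}\exp(-V)$ vanishes at the boundary of $\Omega$ and decays
exponentially at infinity. Tame functions are therefore square
integrable and can be integrated by parts with no boundary term. For a
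tame function $\BG$ with Hermitian values this gives the Stein-Haff
identity
\begin{equation}
\label{eqn:stein}
\BBE\Tr\big[\big(N\Id-(N-P)\BW_1^{-1}\big)\BG\big]=\BBE\Div_1\BG,
\end{equation}
where the divergence $\Div_1\BG$ is the trace of the linear map
$\BE\mapsto\partial_{1,\BE}\BG$.

The second property is the inequality of Brascamp and Lieb
\cite[Theorem 4.1]{BL76}. We use it on a convex domain, where it is the
Euclidean case of \cite[Theorem 2.2]{KM16}.

\begin{theorem}[Brascamp-Lieb]
Let $\exp(-V)$ be a probability density on an open convex subset of a
Euclidean space, with $V$ smooth and $\nabla^2V$ positive definite. Every
square integrable $C^1$ function $f$ satisfies
$\Var f\le\BBE\langle(\nabla^2V)^{-1}\nabla f,\nabla f\rangle$.
\end{theorem}

Our Hessian is block diagonal, with blocks given by \eqref{eqn:dV}. So
for a real tame function $f$ the inequality reads
\begin{equation}
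\label{eqn:bl}
\Var f\le\frac{1}{N-P}\sum_{i=1}^n\BBE\max_{\BE}|\partial_{i,\BE}f|^2,
\end{equation}
where the $i$th maximum is over $\BE=\BW_i^{1/2}\BC\BW_i^{1/2}$ with
$\BC$ Hermitian and $\|\BC\|_F=1$.

\section{Moments of the Harmonic Mean}
\label{sec:moments}

For an integer $k$, let $J_k$ be the set of integer pairs $(a,b)$ with
$a+b=k-1$ and either $a,b\ge0$ or $a,b<0$. It has $|k|$ elements. The
product rule and the rule for differentiating an inverse give
\begin{equation}
\label{eqn:dH}
\begin{split}
\partial_{i,\BE}\Har&=\frac1n\Har\BW_i^{-1}\BE\BW_i^{-1}\Har,\\
\partial_{i,\BE}\Har^k&=\sgn(k)\sum_{(a,b)\in J_k}
\Har^a(\partial_{i,\BE}\Har)\Har^b.
\end{split}
\end{equation}
Put $L:=\lfloor P^{1/3}\rfloor$, and for $|k|\le2L$ define the positive
quantities
\[
s_k:=\frac1P\Tr\Har^k,\qquad
t_k:=\frac1P\Tr\big(\BW_1^{-1}\Har^{k+1}\big),\qquad
m_k:=\BBE s_k.
\]
As $\|\Har^{\pm1}\|\le R$, the functions $\Har^k$ and $t_k$ are tame,
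with $q=|k|+5$. By the definition of $\Har$, the variable $s_k$ is the
average over $i$ of $P^{-1}\Tr(\BW_i^{-1}\Har^{k+1})$, and by symmetry
each of these has the law of $t_k$. Hence
\begin{equation}
\label{eqn:sym}
\BBE t_k=m_k,\qquad \BBE s_k^2\le\BBE t_k^2.
\end{equation}

\begin{lemma}
\label{lem:rec}
For $|k|\le L$,
\begin{equation}
\label{eqn:rec}
m_k=\Big(1-\frac PN\Big)m_{k-1}
+\sgn(k)\frac{P}{nN}\sum_{(a,b)\in J_k}\BBE[t_at_b].
\end{equation}
\end{lemma}

\begin{proof}
Take $\BG=\Har^k$ in \eqref{eqn:stein}. By \eqref{eqn:sym} the left side
equals $NPm_k-(N-P)Pm_{k-1}$. By \eqref{eqn:dH},
\[
\partial_{1,\BE}\BG=\frac{\sgn(k)}{n}\sum_{(a,b)\in J_k}
\big(\Har^{a+1}\BW_1^{-1}\big)\BE\big(\BW_1^{-1}\Har^{b+1}\big).
\]
A linear map on the Hermitian matrices has the same trace as its complex
linear extension to all matrices, and on all matrices
$\BE\mapsto\BM_1\BE\BM_2$ has trace $\Tr\BM_1\Tr\BM_2$. Thus
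$\Div_1\BG=\sgn(k)n^{-1}P^2\sum_{J_k}t_at_b$. Now divide by $NP$.
\end{proof}

The next lemma factors the expectations in \eqref{eqn:rec}.

\begin{lemma}
\label{lem:var}
For $|k|\le L$,
\begin{equation}
\label{eqn:var}
\Var s_k\le\Var t_k\le
\frac{2n^3(|k|+2)^2}{N-P}\cdot\frac{\BBE\Tr\Har^{2k}}{P^2}.
\end{equation}
Moreover, $\BBE[t_at_b]=(1+o(1))m_am_b$ uniformly in $|a|,|b|\le L$.
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eqn:sym}. For the second, fix
$i$ and a direction $\BE=\BW_i^{1/2}\BC\BW_i^{1/2}$ as in
\eqref{eqn:bl}. The matrices $\BU_j:=n^{-1/2}\BW_j^{-1/2}\Har^{1/2}$
satisfy $\sum_j\BU_j^*\BU_j=\Id$, so they are contractions. Therefore
\[
\BB:=\BU_1^*\BU_1\quad\hbox{and}\quad\BD:=\BU_i^*\BC\BU_i
\]
satisfy $\|\BB\|\le1$ and $\|\BD\|_F\le1$. In this notation
$\BW_1^{-1}=n\Har^{-1/2}\BB\Har^{-1/2}$ and
\[
\partial_{i,\BE}\BW_i^{-1}=-n\Har^{-1/2}\BD\Har^{-1/2},\qquad
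\partial_{i,\BE}\Har=\Har^{1/2}\BD\Har^{1/2},
\]
so that
\begin{equation}
\label{eqn:dt}
\frac Pn\,\partial_{i,\BE}t_k=-\mathbf{1}_{\{i=1\}}\Tr(\BD\Har^k)
+\sgn(k+1)\sum_{(a,b)\in J_{k+1}}\Tr(\BD\Har^b\BB\Har^a).
\end{equation}
For real $u,v$ with $uv\ge0$ we have
$\lambda_j^u\lambda_l^v\le\lambda_j^{u+v}+\lambda_l^{u+v}$. Write $\BB$
in an eigenbasis of $\Har$. Its rows and columns have length at most
one, so
\begin{equation}
\label{eqn:trace}
0\le\Tr(\Har^u\BB\Har^v\BB)
=\sum_{j,l}|\BB_{jl}|^2\lambda_j^u\lambda_l^v\le2\Tr\Har^{u+v}.
\end{equation}
Taking $(u,v)=(2b,2a)$ gives $\|\Har^b\BB\Har^a\|_F^2\le2\Tr\Har^{2k}$
for $(a,b)\in J_{k+1}$. By the Cauchy-Schwarz inequality, each of the at
most $|k|+2$ traces in \eqref{eqn:dt} thus has modulus at most
$(2\Tr\Har^{2k})^{1/2}$. Inserting this in \eqref{eqn:bl} proves
\eqref{eqn:var}.

Since $\Tr\Har^{2k}\le(\Tr\Har^k)^2=P^2s_k^2$, we get from
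\eqref{eqn:var} and \eqref{eqn:sym} that
\[
\Var t_k\le\delta\,\BBE t_k^2=\delta\big(\Var t_k+m_k^2\big),\qquad
\delta:=\frac{2n^3(L+2)^2}{N-P}\to0.
\]
Hence $\Var t_k\le\frac{\delta}{1-\delta}m_k^2$, and the Cauchy-Schwarz
inequality gives
$|\BBE[t_at_b]-m_am_b|\le\frac{\delta}{1-\delta}m_am_b$.
\end{proof}

\section{Spectrum of the Harmonic Mean}
\label{sec:proof}

Put $\alpha:=1-\gamma$ and $\beta:=\gamma/n$, so that
$(z-e_-)(z-e_+)=(z-\alpha)^2-4\beta z$ and $e_->0$. For every integer $k$
let $M_k:=\int x^k\rho(x)\,dx$. The density $\rho$ is a rescaled
Mar\v{c}enko-Pastur density, and the following is its usual moment
recursion. We include the verification.

\begin{lemma}
\label{lem:mp}
We have $M_0=1$ and, for every integer $k$,
\[
M_k=\alpha M_{k-1}+\sgn(k)\,\beta\sum_{(a,b)\in J_k}M_aM_b.
\]
\end{lemma}

\begin{proof}
Let
\[
g(z):=\frac{z-\alpha-\sqrt{(z-e_-)(z-e_+)}}{2\beta z},
\]
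where the root is analytic off $[e_-,e_+]$ and asymptotic to $z$ at
infinity. The root equals $-\alpha$ at $z=0$, so $g$ has no pole there.
Also $g(z)\sim1/z$ at infinity, and
$g(x-\mathrm{i}0)-g(x+\mathrm{i}0)=2\pi\mathrm{i}\rho(x)$. By Cauchy's
formula $g(z)=\int(z-x)^{-1}\rho(x)\,dx$, and in particular $M_0=1$.
Thus $g(z)=\sum_{k\ge0}M_kz^{-k-1}$ near infinity and
$g(z)=-\sum_{k<0}M_kz^{-k-1}$ near zero. Now compare coefficients of
$z^{-k}$ in $\beta zg^2-(z-\alpha)g+1=0$, using the first expansion for
$k\ge1$ and the second for $k\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $1\le k\le L$. Apply Lemma~\ref{lem:rec} at the indices $k$ and
$1-k$, solving in the second case for $m_{-k}$. All terms are then
positive, so Lemma~\ref{lem:var} and $P/N\to\gamma$ give, uniformly in
$k$,
\begin{align}
m_k&=(1+o(1))\bigg(\alpha m_{k-1}
+\beta\sum_{a=0}^{k-1}m_am_{k-1-a}\bigg),\label{eqn:up}\\
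\alpha m_{-k}&=(1+o(1))\bigg(m_{1-k}
+\beta\sum_{a=1}^{k-1}m_{-a}m_{a-k}\bigg).\label{eqn:down}
\end{align}
By Lemma~\ref{lem:mp}, the $M_k$ satisfy the same equations without the
factors $1+o(1)$. Fix $\theta>1$, and take $P$ so large that all of
these factors lie in $[\theta^{-1},\theta]$. We claim that
\begin{equation}
\label{eqn:compare}
\theta^{-(2k-1)}\le\frac{m_{\pm k}}{M_{\pm k}}\le\theta^{2k-1},
\qquad 1\le k\le L.
\end{equation}
Argue by induction on $k$, recalling that $m_0=M_0=1$. It suffices to
show that each term in the large parentheses is within a factor
$\theta^{2k-2}$ of its counterpart. For the products in \eqref{eqn:down}
this holds because $(2a-1)+(2(k-a)-1)=2k-2$. For all other terms it
holds because the absolute values of the indices add up to $k-1$. This
proves \eqref{eqn:compare}.

First let $k\ge1$ be fixed. As $\theta>1$ is arbitrary,
\eqref{eqn:compare} gives $m_k\to M_k$. It also gives
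$\BBE\Tr\Har^{2k}=O(P)$, so $\Var s_k=O(P^{-2})$ by \eqref{eqn:var}.
Chebyshev's inequality and the Borel-Cantelli lemma show that
$s_k\to M_k$ almost surely. Since $\rho$ has compact support, the
spectral measure converges weakly to $\rho(x)\,dx$ almost surely.

Next take $k=L$. We have $M_L\le e_+^L$ and $M_{-L}\le e_-^{-L}$, so
Markov's inequality and \eqref{eqn:compare} give
\[
\Prob(\lambda_P\ge\theta^3e_+)+\Prob(\lambda_1\le\theta^{-3}e_-)
\le P\theta^{-3L}\big(e_+^{-L}m_L+e_-^Lm_{-L}\big)\le2P\theta^{-L}.
\]
This is summable in $P$ for every $\theta>1$. Hence almost surely
$\limsup\lambda_P\le e_+$ and $\liminf\lambda_1\ge e_-$. As $\rho$ gives
positive mass to every neighborhood of $e_\pm$, the weak convergence
upgrades these bounds to $\lambda_P\to e_+$ and $\lambda_1\to e_-$.
Finally $e_++e_-=2-2\gamma(1-2/n)\le2$ because $n\ge2$, and so
\[
\|\Har-\Id\|=\max(\lambda_P-1,1-\lambda_1)
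\to\max(e_+-1,1-e_-)=1-e_-.\qedhere
\]
\end{proof}

\section{Real Wishart Matrices}
\label{sec:real}

For real data the divergence has one more term, which
\eqref{eqn:trace} shows to be negligible.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
The density now lives on real symmetric matrices, and the coefficients
$N$ and $N-P$ in $V$ become $N/2$ and $(N-P-1)/2$
\cite[Theorem 7.2.2]{A03}. With these replacements
Section~\ref{sec:density} and Lemma~\ref{lem:var} hold as written. In
Lemma~\ref{lem:rec}, the trace over symmetric matrices is computed by
composing with the projection $\BE\mapsto(\BE+\BE^{\mathsf T})/2$. A term
$\BM_1\BE\BM_2$ then contributes
$\frac12\Tr\BM_1\Tr\BM_2+\frac12\Tr(\BM_1\BM_2^{\mathsf T})$. The right
side of \eqref{eqn:rec} therefore gains the summand
\[
-\frac{m_{k-1}}{N}+\sgn(k)\frac{n}{NP}\sum_{(a,b)\in J_k}
\BBE\Tr(\Har^a\BB\Har^b\BB).
\]
By \eqref{eqn:trace} its modulus is at most $(1+2nL)m_{k-1}/N$. So the
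only effect is to change the coefficient of $m_{k-1}$ by $o(1)$,
uniformly in $|k|\le L$. Equations \eqref{eqn:up} and \eqref{eqn:down}
still hold, and the rest of Section~\ref{sec:proof} applies unchanged.
\end{proof}

\end{document}
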